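# Necessary and Sufficient Conditions of Optimality for a Damped Beam Equation with Arbitrary Closed Terminal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the distributed control of a nonuniform Euler–Bernoulli beam with viscous damping, a smooth Lipschitz lower order nonlinearity and pointwise control constraints. The mass and the stiffness are Lipschitz and have derivatives of bounded variation. Provided that the state depends on the control at all, Pontryagin's maximum principle is proved, with a nonzero multiplier, for every closed constraint on the terminal state and on finitely many smooth integral functionals. No codimension, interiority, controllability or convexity condition is needed. For a linear beam with time independent coefficients, separated functionals that are convex in the state, a convex target and strictly feasible integral inequalities, the principle is also sufficient, even when the multiplier of the cost is zero. Counterexamples show that the necessary condition fails for the string, for damping of positive order, and when the derivatives of the coefficients are only required to have a given concave modulus of continuity weaker than Lipschitz.

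## 1. Introduction

The purpose of controlling a vibrating structure is often to bring it to rest, or to a prescribed shape, with actuators of limited strength. Such a requirement amounts to infinitely many scalar constraints on the terminal state. It is then a delicate question whether an optimal control obeys a maximum principle with a multiplier different from zero.

For finitely many integral constraints, Barnes [1] derived the maximum principle for second order hyperbolic equations and proved its sufficiency under convexity. Kucuk and Yildirim [2] considered damped linear equations of order at most four in one space variable, with several bounded controls. Their Theorem 6 is the maximum principle for finitely many integral equalities and inequalities. Their Theorem 7 gives sufficiency under convexity when the multiplier $\lambda_0$ of the cost is strictly negative.

For general targets the principle can fail, and the known theorems contain a qualification. Li and Yong [3] assume that the difference of a set of reachable variations and a convex target has finite codimension. Fattorini and Frankowska [4] allow nonconvex targets under conditions on the variations at nearby controls, and Krastanov, Ribarska and Tsachev [5] use quasi-solidity. Liu, Lü and Zhang [6] reduce finite codimensionality to an observability estimate when the convex hull of the control set has an interior point, which a pointwise bounded subset of $L^2$ does not have. The recent multiplier rule of Liu, Lü, Zhang and Zhang [7] assumes a convex target, finite codimensionality and uniform continuity of the variations.

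The present paper shows that a viscously damped beam needs none of these qualifications. There are three results, under the assumptions of Sections 2 and 3.

1. The maximum principle holds for an arbitrary closed constraint set (Theorem 7). This includes an exact terminal state reached with on–off actuators placed on any measurable space-time set of positive measure.
2. For linear problems with the convexity and strict feasibility described in the abstract, the principle characterizes the optimal controls without the hypothesis $\lambda_0<0$ (Theorem 8).
3. The first result does not extend to strings, to structural or Kelvin–Voigt damping, or to coefficients of class $C^{1,\alpha}$ with $\alpha<1$, although it holds for $C^{1,1}$ coefficients (Theorem 9).

Our class of equations allows nonlinear terms, but it contains only those equations of [2] that are of fourth order with damping of order zero and sufficiently regular leading coefficients. The third result shows why restrictions of this kind are unavoidable for general targets. To our knowledge the three theorems are new.

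The penalization and the diffuse variations used below are standard [3, 4, 8]. The new step is to keep the multiplier from vanishing by means of an $L^4$ bound for the adjoint variable. On the circle this bound is due to Zygmund [9]. Burq and Zhu [10] used it to prove observability of the one-dimensional periodic Schrödinger equation from measurable space-time sets. Lemmas 4 and 5 are counterparts of their results for the nonuniform beam, and Lemma 5 adapts the compactness–uniqueness method of [11]. The use of Fejér kernels on arithmetic progressions in Section 5 goes back to Rudin [12].

## 2. Mathematical Formulation of the Problem

Let $\Omega=(0,\ell)\times(0,T)$ and consider
$$\mu(x)w_{tt}+(a(x)w_{xx})_{xx}=F(x,t,w,w_x,w_{xx},w_t,f)\quad\text{in }\Omega, \tag{1}$$
where $f=(f_1,\dots,f_N)$ is the control. Each end of the beam is clamped, hinged, sliding or free. That is, one of the following pairs vanishes there:
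$$(w,\ w_x),\qquad (w,\ aw_{xx}),\qquad (w_x,\ (aw_{xx})_x),\qquad (aw_{xx},\ (aw_{xx})_x). \tag{2}$$
Sufficiently regular nonhomogeneous boundary data are removed by subtracting a fixed function from $w$. We assume the following.

**(A1)** The functions $\mu$ and $a$ are positive and Lipschitz on $[0,\ell]$, and $\mu'$, $a'$ have bounded variation.

**(A2)** $U(x,t)\subset\mathbb R^N$ is a measurable multifunction with nonempty closed values. The set $U_{\rm ad}$ of admissible controls consists of its measurable selections.

**(A3)** $F(x,t,\eta,u)$ is measurable in $(x,t)$, and $F$, $\nabla_\eta F$ are continuous in $(\eta,u)\in\mathbb R^4\times\mathbb R^N$. For some $\Gamma\in L^2(\Omega)$ and all $u\in U(x,t)$,
$$|F(x,t,0,u)|\le\Gamma(x,t),\qquad |\nabla_\eta F(x,t,\eta,u)|\le C .$$

**(A4)** The admissible controls do not all produce the same state.

The basic example is the linear damped beam,
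$$F=E(x,t)-m_0(x)w_t-\sum_{j=0}^2n_j(x)\partial_x^jw+\sum_{k=1}^Nf_k, \tag{3}$$
with $E\in L^2(\Omega)$, $m_0,n_j\in L^\infty(0,\ell)$ and $U$ uniformly bounded.

Let $H=L^2((0,\ell),\mu\,dx)$. Let $V$ be the subspace of $H^2(0,\ell)$ defined by those conditions in (2) that involve $w$ or $w_x$, with inner product $\int_0^\ell(aw''\varphi''+\mu w\varphi)\,dx$. Let $A$ be the self-adjoint operator in $H$ associated with this form. On $X=V\times H$, the operator $\mathcal A(w,\dot w)=(\dot w,-Aw)$ generates a unitary group. Put $D(w,\dot w)=(w,w',w'',\dot w)$, which defines a bounded operator $D:X\to L^2(0,\ell)^4$.

An initial state $y_0\in X$ is fixed, and the arguments $(x,t)$ are usually omitted. The state $y=y_f=(w,w_t)\in C([0,T];X)$ is the unique mild solution of
$$y'=\mathcal Ay+\bigl(0,\ w+\mu^{-1}F(Dy,f)\bigr),\qquad y(0)=y_0 . \tag{4}$$
The distance $d(f,u)=|\{f\ne u\}|$ makes $U_{\rm ad}$ a complete metric space. By (A3) and Gronwall's inequality, $f\mapsto y_f$ is continuous from $U_{\rm ad}$ to $C([0,T];X)$.

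## 3. Formulation of the Control Problem

For $i=0,\dots,m$ let
$$\mathcal J_i(f)=g_i(y_f(T))+\iint_\Omega\mathcal G_i(x,t,Dy_f,f)\,dx\,dt .$$

**(A5)** Each $g_i$ is in $C^1(X)$. Each $\mathcal G_i$ has the measurability and continuity properties of $F$, and for $u\in U(x,t)$,
$$|\mathcal G_i(x,t,0,u)|\le\Gamma^2,\qquad |\nabla_\eta\mathcal G_i(x,t,\eta,u)|\le\Gamma+C|\eta| .$$

The $\mathcal J_i$ are then continuous on $U_{\rm ad}$. Given a closed set $S\subset X\times\mathbb R^m$, the problem is
$$\text{minimize }\mathcal J_0(f)\quad\text{over }f\in U_{\rm ad}\quad\text{subject to}\quad\Phi(f):=\bigl(y_f(T),\mathcal J_1(f),\dots,\mathcal J_m(f)\bigr)\in S. \tag{5}$$
An admissible control with $\Phi(f)\in S$ is called *feasible*. The constraints of [2] correspond to taking for $S$ the product of $X$ with points and half-lines.

We use the limiting normal cone of Mordukhovich [13]. A vector $n$ is an $\varepsilon$-normal to $S$ at $\bar s\in S$ if
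$$\langle n,s-\bar s\rangle\le\varepsilon\|s-\bar s\|+o(\|s-\bar s\|)\quad\text{as }s\to\bar s\text{ in }S.$$
The cone $N_S(s^\circ)$ consists of the weak limits of $\varepsilon_j$-normals at points $s_j\to s^\circ$, with $\varepsilon_j\to0$. For convex $S$ it is the normal cone of convex analysis.

## 4. Necessary and Sufficient Conditions for Optimality

Fix $f\in U_{\rm ad}$ with state $y$. Fix also $\nu\in X$ and $\lambda=(\lambda_0,\dots,\lambda_m)$, and set
$$K(t)(w,\dot w)=\bigl(0,\ w+\mu^{-1}\nabla_\eta F(Dy,f)\cdot D(w,\dot w)\bigr),\qquad h(t)=\sum_{i=0}^m\lambda_iD^*\nabla_\eta\mathcal G_i(Dy,f).$$
The operators $K(t)$ are bounded on $X$ uniformly in $t$ and $f$, and $h\in L^2(0,T;X)$. Let $p$ be the mild solution of
$$p'=\mathcal Ap-K(t)^*p-h(t),\qquad p(T)=\nu+\sum_{i=0}^m\lambda_i\nabla g_i(y(T)). \tag{6}$$
The *adjoint variable* $v\in C([0,T];H)$ is the second component of $p$. The Hamiltonian and the Lagrangian are
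$$\mathcal H(x,t,u)=v\,F(x,t,Dy,u)+\sum_{i=0}^m\lambda_i\mathcal G_i(x,t,Dy,u),\qquad \mathcal L(u)=\langle\nu,y_u(T)\rangle+\sum_{i=0}^m\lambda_i\mathcal J_i(u).$$
For example (3), equation (6) is a weak form of the adjoint beam equation used in [2].

For $u\in U_{\rm ad}$ put $\delta F=F(Dy,u)-F(Dy,f)$ and $b=(0,\mu^{-1}\delta F)$. Let $z$ solve
$$z'=\mathcal Az+Kz+b,\qquad z(0)=0. \tag{7}$$
The functions $e^{-t\mathcal A}p$ and $e^{-t\mathcal A}z$ are absolutely continuous. Differentiating their inner product gives
$$\langle p(T),z(T)\rangle+\int_0^T\langle h,z\rangle\,dt=\iint_\Omega v\,\delta F . \tag{8}$$

**Lemma 1.** *For $f,u\in U_{\rm ad}$ there are controls $f_\rho$, $0<\rho<1$, with $d(f_\rho,f)\le\rho|\Omega|$, such that $\rho\mapsto(\mathcal J_0(f_\rho),\Phi(f_\rho))$ has a right derivative at $\rho=0$, where $f_0=f$. For every $(\nu,\lambda)$,*
$$\lim_{\rho\to0}\frac{\mathcal L(f_\rho)-\mathcal L(f)}{\rho}=\iint_\Omega[\mathcal H(u)-\mathcal H(f)].$$

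*Proof.* Put $\delta\mathcal G_i=\mathcal G_i(Dy,u)-\mathcal G_i(Dy,f)$ and
$$k(t)=\Bigl(e^{-t\mathcal A}b(t),\ \int_0^\ell\delta\mathcal G_0\,dx,\dots,\int_0^\ell\delta\mathcal G_m\,dx\Bigr).$$
Divide $(0,T)$ into $n$ equal intervals, and let $E_\rho$ be the union of their initial fractions of relative length $\rho$. Approximating $k$ in $L^1$ by step functions shows that, for large $n$,
$$\sup_t\Bigl\|\int_0^t(1_{E_\rho}-\rho)k\,ds\Bigr\|\le\rho^2.$$
Let $f_\rho=u$ for $t\in E_\rho$ and $f_\rho=f$ otherwise. Then $z_\rho=(y_{f_\rho}-y)/\rho$ satisfies
$$z_\rho(t)=\int_0^te^{(t-s)\mathcal A}(K_\rho z_\rho+b)\,ds+O(\rho).$$
Here $K_\rho$ is defined like $K$, with the coefficient $\int_0^1\nabla_\eta F(Dy+\theta\rho Dz_\rho,f_\rho)\,d\theta$. This coefficient is bounded and converges in measure to $\nabla_\eta F(Dy,f)$. Hence $(K_\rho-K)z\to0$ in $L^2(0,T;X)$, and Gronwall's inequality gives $z_\rho\to z$ in $C([0,T];X)$.

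By (A5), the corresponding averages of $\nabla_\eta\mathcal G_i$ converge in $L^2(\Omega)$. Therefore
$$\frac{\mathcal J_i(f_\rho)-\mathcal J_i(f)}{\rho}\to\langle\nabla g_i(y(T)),z(T)\rangle+\iint_\Omega\bigl(\nabla_\eta\mathcal G_i(Dy,f)\cdot Dz+\delta\mathcal G_i\bigr).$$
Now apply (8). ∎

The next lemma gives asymptotics of Birkhoff type under (A1). Put
$$\sigma=(\mu/a)^{1/4},\qquad\beta=(\mu/\sigma)^{1/2},\qquad\xi(x)=\int_0^x\sigma,\qquad L=\xi(\ell).$$

**Lemma 2.** *There are real numbers $\theta_0,\theta_1$, a number $c>0$, a set $I$ of positive integers and an orthonormal basis $(\varphi_n)_{n\in I}$ of $H$ with $A\varphi_n=\omega_n^2\varphi_n$, $\omega_n\geq1$, with the following properties. If $\kappa_n=(\pi n+\theta_1)/L$, then*
$$\omega_n=\kappa_n^2+O(1),\qquad \beta\varphi_n=\sqrt{2/L}\,\cos(\kappa_n\xi+\theta_0)+r_n, \tag{9}$$
$$|r_n|\le C\bigl(n^{-1}+e^{-cn\xi}+e^{-cn(L-\xi)}\bigr). \tag{10}$$

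*Proof.* The operator $A$ has compact resolvent. Let $\varphi$ be a real normalized eigenfunction with eigenvalue $k^4+1$, where $k$ is large. Thus $(a\varphi_{xx})_{xx}=k^4\mu\varphi$. Define
$$(Z_0,Z_1,Z_2,Z_3)=\beta\Bigl(\varphi,\ \frac{\varphi_x}{k\sigma},\ \frac{a\varphi_{xx}}{k^2a\sigma^2},\ \frac{(a\varphi_{xx})_x}{k^3a\sigma^3}\Bigr).$$
With indices modulo 4 and primes denoting $d/d\xi$, we have $Z_r'=kZ_{r+1}+d_rZ_r$. The $d_r$ are the logarithmic derivatives of $\beta$, $\beta/\sigma$, $\beta/(a\sigma^2)$ and $\beta/(a\sigma^3)$. They have bounded variation, and their sum is zero because $\beta^2=a\sigma^3$.

Write $Z_r=\sum_{j=0}^3i^{jr}\zeta_j$. Then $\zeta'=k\Lambda\zeta+R\zeta$, where $\Lambda=\operatorname{diag}(i^j)$ and $R$ is a matrix of bounded variation with zero diagonal, independent of $k$. Let $P_{jl}=R_{jl}/(i^j-i^l)$ for $j\ne l$ and $P_{jj}=0$, so that $\Lambda P-P\Lambda=R$. The function $\tilde\zeta=\zeta+P\zeta/k$ satisfies
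$$d\tilde\zeta-k\Lambda\tilde\zeta\,d\xi=k^{-1}\bigl(PR\zeta\,d\xi+(dP)\zeta\bigr).$$
The right side is a measure of mass $O(M/k)$, where $M=\max_j\sup|\zeta_j|$.

Integrate the component $j=0$ from $\xi=L$ and the others from $\xi=0$. All exponentials that occur then have modulus at most one. Put $\alpha_0=\zeta_0(L)$, $\alpha=\zeta_1(0)$ and $\alpha_2=\zeta_2(0)$. Since $\zeta_3=\overline{\zeta_1}$, we obtain $M\le|\alpha_0|+|\alpha|+|\alpha_2|+O(M/k)$ and
$$Z_r=\alpha_0e^{-k(L-\xi)}+2\operatorname{Re}(i^r\alpha e^{ik\xi})+(-1)^r\alpha_2e^{-k\xi}+O(M/k). \tag{11}$$

By (2), two of the $Z_r$ vanish at each end. For two distinct values of $r$ at each end, we therefore have, respectively,
$$\alpha_2+2\operatorname{Re}((-i)^r\alpha)=O(M/k),\qquad \alpha_0+2\operatorname{Re}(i^r\alpha e^{ikL})=O(M/k).$$
It follows that $M\le C|\alpha|$ for large $k$. Subtracting the two relations at each end determines $\arg\alpha$ and $\arg\alpha+kL$ modulo $\pi$, up to $O(1/k)$, by constants that depend only on (2). After a change of the sign of $\varphi$, this gives $\arg\alpha=\theta_0+O(1/k)$ and $k=\kappa_n+O(1/k)$ for an integer $n$. Moreover,
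$$1=\int_0^LZ_0^2\,d\xi=2L|\alpha|^2(1+O(1/k)).$$
Now (11) gives (9) and (10).

Since $\|r_n\|_{L^2}\to0$, two orthogonal eigenfunctions cannot receive the same large index $n$. Changing $\theta_1$ by a multiple of $\pi$ frees enough indices for the finitely many remaining eigenfunctions. ∎

Use the orthonormal basis $(\varphi_n/\omega_n,0)$, $(0,\varphi_n)$ of $X$. For $q\in X$, the second component of $e^{t\mathcal A}q$ then has the form
$$\operatorname{Re}\sum_{n\in I}c_ne^{i\omega_nt}\varphi_n,\qquad\|c\|_{\ell^2}=\|q\|, \tag{12}$$
where the real and imaginary parts of the $c_n$ are the coordinates of $q$.

**Lemma 3.** *For all $c\in\ell^2$, $\ \bigl\|\sum_nc_ne^{i\omega_nt}\varphi_n\bigr\|_{L^4(\Omega)}\le C\|c\|_{\ell^2}$.*

*Proof.* It suffices to treat finite sums. Suppose that each unit interval contains at most $C_0$ of the real numbers $\tau_n$. Then
$$\Bigl\|\sum b_ne^{i\tau_nt}\Bigr\|_{L^2(0,T)}\le C\|b\|_{\ell^2},\qquad\Bigl\|\sum b_ne^{i\tau_nt}\Bigr\|_{L^4(0,T)}\le C\|b\|_{\ell^{4/3}}, \tag{13}$$
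with $C$ depending only on $C_0$ and $T$. The first inequality follows by majorizing $1_{(0,T)}$ by a smooth compactly supported function and applying Schur's test. The second follows by interpolation with the trivial bound $\ell^1\to L^\infty$.

The cosines in (9) lead to the sums $W=\sum c_ne^{i(\omega_nt\pm\pi n\xi/L)}$, multiplied by factors of modulus one. Put $c_n=0$ for $n\notin I$. Parseval's identity for $|W|^2$ on $0<\xi<2L$ gives
$$\int_0^T\!\!\int_0^{2L}|W|^4\,d\xi\,dt=2L\sum_{j\in\mathbb Z}\int_0^T\Bigl|\sum_nc_{n+j}\overline{c_n}\,e^{i(\omega_{n+j}-\omega_n)t}\Bigr|^2dt .$$
For $j\neq0$, (9) shows that $\omega_{n+j}-\omega_n=2\pi^2jn/L^2+C_j+O(1)$, with a uniform error. So (13) applies uniformly in $j\ne0$. The term $j=0$ equals $2LT\|c\|^4_{\ell^2}$. The whole sum is therefore at most $C\|c\|_{\ell^2}^4$.

For the remainders, (13) gives
$$\int_0^L\!\!\int_0^T\Bigl|\sum c_nr_ne^{i\omega_nt}\Bigr|^4dt\,d\xi\le C\int_0^L\Bigl(\sum|c_nr_n|^{4/3}\Bigr)^3d\xi .$$
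The term $n^{-1}$ in (10) contributes at most $C\|c\|_{\ell^2}^4$, by Hölder's inequality. For $c'>0$, the map $b\mapsto\sum b_ne^{-c'n\xi}$ is bounded from $\ell^1$ to $L^\infty(0,\infty)$. By Hilbert's inequality it is bounded from $\ell^2$ to $L^2(0,\infty)$, and hence it is bounded from $\ell^{3/2}$ to $L^3(0,\infty)$. Taking $b_n=|c_n|^{4/3}$ bounds the two exponential terms by $C\|c\|_{\ell^2}^4$. ∎

**Lemma 4.** *Let $q_j\rightharpoonup0$ in $H^1(0,T;X)$, and let $v_j(t)$ be the second component of $e^{t\mathcal A}q_j(t)$. Suppose that $v_j\to0$ in measure on a set $Q\subset\Omega$ of positive measure. Then $\|q_j(t_0)\|\to0$ along a subsequence, for some $t_0\in[0,T]$.*

*Proof.* Write $q_j(t)=q_j(0)+\int_0^T1_{\{s<t\}}q_j'(s)\,ds$. Lemma 3 and Minkowski's inequality show that $v_j$ is bounded in $L^4(\Omega)$. The functions $\|q_j(t)\|^2$ are bounded in $H^1(0,T)$, so along a subsequence they converge uniformly to some $\mathcal E\ge0$. We claim that
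$$v_j^2\rightharpoonup\frac{\mathcal E(t)}{2L\beta(x)^2}\quad\text{in }L^2(\Omega). \tag{14}$$
As $v_j^2$ is bounded in $L^2(\Omega)$, it suffices to test against $\vartheta(t)\chi(x)$ with $\vartheta\in C_c^1(0,T)$ and $\chi\in C[0,\ell]$.

Expand $v_j$ as in (12), with coefficients $c_n^j(t)$. Then $\sum_n\|c_n^j\|_{H^1(0,T)}^2\le C$. For fixed $n_0$, the modes with $n\le n_0$ tend to zero in $L^2(\Omega)$. Set $c^j_{-n}=\overline{c^j_n}$, $\omega_{-n}=-\omega_n$ and $\varphi_{-n}=\varphi_n$. The remaining modes contribute
$$\frac14\sum_{|n|,|l|>n_0}\int_0^\ell\chi\varphi_n\varphi_l\,dx\int_0^T\vartheta\,c_n^j\overline{c_l^j}\,e^{i(\omega_n-\omega_l)t}\,dt .$$

For $n_0$ large and $n\ne l$, (9) gives $|\omega_n-\omega_l|\ge c|n-l|(|n|+|l|)$. Integration by parts in $t$ and the Cauchy–Schwarz inequality bound the sum of the terms with $n\ne l$ by
$$C\Bigl(\sum_{n\ne l,\ |n|,|l|>n_0}|\omega_n-\omega_l|^{-2}\Bigr)^{1/2}.$$
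This tends to zero as $n_0\to\infty$, uniformly in $j$.

For the terms with $n=l$, Lemma 2 gives $\int\chi\varphi_n^2\,dx\to\int\chi/(L\beta^2)\,dx$ as $n\to\infty$. Also $\sum_{n>n_0}|c_n^j(t)|^2\to\mathcal E(t)$ boundedly as $j\to\infty$. Letting first $j\to\infty$ and then $n_0\to\infty$ proves (14).

The $L^4$ bound and the convergence in measure imply $\iint_Qv_j^2\to0$. By (14), $\mathcal E(t)=0$ for almost every $(x,t)\in Q$. ∎

**Lemma 5.** *Let $F$ be given by (3), and let $\lambda=0$ and $\nu\ne0$ in (6). Then $v\ne0$ almost everywhere in $\Omega$.*

*Proof.* Here $K$ does not depend on $t$, and $\mathcal B=\mathcal A-K^*=-(\mathcal A+K)^*$ generates a group. Let $v[p]$ be the second component of $e^{t\mathcal B}p$, $t\in\mathbb R$. Fix $Q\subset\Omega$ with $|Q|>0$. We must show that the closed subspace
$$\mathcal N=\{p\in X: v[p]=0\text{ a.e. on }Q\}$$
is zero.

Suppose that $p_j$ is bounded and $v[p_j]\to0$ in measure on $Q$. Any weak limit $p_*$ of a subsequence lies in $\mathcal N$. Lemma 4, applied to $e^{-t\mathcal A}e^{t\mathcal B}(p_j-p_*)$, shows that a further subsequence converges strongly to $p_*$. In particular, $\mathcal N$ has finite dimension.

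Let $p\in\mathcal N$, and suppose that $e^{t_j\mathcal B}p\notin\mathcal N$ for some $t_j\to0$. Let $p_j$ be the normalized projection of $e^{t_j\mathcal B}p$ onto $\mathcal N^\perp$. Then $v[p_j]$ vanishes on $Q\cap(Q-(0,t_j))$, whose measure tends to $|Q|$. A subsequence of $p_j$ thus converges to a unit vector in $\mathcal N\cap\mathcal N^\perp$, which is impossible. Applying this to a basis shows that $\mathcal N$ is invariant under $e^{t\mathcal B}$ for small $|t|$, and hence for all $t$.

If $\mathcal N\neq0$, its complexification therefore contains an eigenvector $p=(\psi,\varphi)$ of $\mathcal B$, with eigenvalue $\tau$ say. Since $e^{\tau t}\varphi(x)=0$ on $Q$, the function $\varphi$ vanishes on a set of positive measure. With the inner products extended bilinearly,
$$\langle p,(\mathcal A+K+\tau)y\rangle=0\quad\text{for all }y\in D(A)\times V. \tag{15}$$
The choice $y=(w,-\tau w)$ gives
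$$\langle\varphi,Aw\rangle_H=\int_0^\ell\varphi\Bigl[(\mu-\tau^2\mu+\tau m_0)w-\sum_jn_jw^{(j)}\Bigr]dx\qquad(w\in D(A)).$$
The right side is continuous in $w\in V$. Hence $\varphi\in V$ and, in the sense of distributions,
$$(a\varphi''+n_2\varphi)''-(n_1\varphi)'+(n_0-\tau m_0+\tau^2\mu)\varphi=0 .$$

The functions $\varphi$, $\varphi'$, $\varphi_2=a\varphi''+n_2\varphi$ and $\varphi_3=\varphi_2'-n_1\varphi$ are thus absolutely continuous, and they solve a linear first order system with bounded coefficients. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. So all four functions vanish at a common point, and $\varphi\equiv0$. Taking $y=(0,\dot w)$ in (15) now gives $\psi=0$, a contradiction. ∎

**Definition 6.** A feasible control $f^\circ$ *satisfies the maximum principle* if there is $(\nu,\lambda)\ne0$ such that
$$\lambda_0\le0,\qquad-(\nu,\lambda_1,\dots,\lambda_m)\in N_S(\Phi(f^\circ)), \tag{16}$$
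and the Hamiltonian formed with $f^\circ$ and $(\nu,\lambda)$ satisfies
$$\mathcal H(x,t,f^\circ(x,t))=\max_{u\in U(x,t)}\mathcal H(x,t,u)\quad\text{for almost every }(x,t)\in\Omega. \tag{17}$$

**Theorem 7 (maximum principle).** *Assume (A1)–(A5), and let $S\subset X\times\mathbb R^m$ be any closed set. Then every optimal control of (5) satisfies the maximum principle.*

*Proof.* Let $f^\circ$ be optimal, with state $y^\circ$, and let $s^\circ=\Phi(f^\circ)$.

*Step 1: penalization.* On the complete metric space $U_{\rm ad}\times S$ define
$$\Pi_\varepsilon(f,s)=\Bigl(\bigl[(\mathcal J_0(f)-\mathcal J_0(f^\circ)+\varepsilon^2)^+\bigr]^2+\|\Phi(f)-s\|^2\Bigr)^{1/2}.$$
This function is continuous, it is positive by optimality, and $\Pi_\varepsilon(f^\circ,s^\circ)=\varepsilon^2$. Ekeland's principle [8] gives a point $(f_\varepsilon,s_\varepsilon)$, within distance $\varepsilon$ of $(f^\circ,s^\circ)$, that minimizes
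$$\Pi_\varepsilon(f,s)+\varepsilon\,d(f,f_\varepsilon)+\varepsilon\|s-s_\varepsilon\|.$$
Define a unit vector $(\nu^\varepsilon,\lambda^\varepsilon)$ by
$$\lambda_0^\varepsilon=-\frac{(\mathcal J_0(f_\varepsilon)-\mathcal J_0(f^\circ)+\varepsilon^2)^+}{\Pi_\varepsilon(f_\varepsilon,s_\varepsilon)},\qquad(\nu^\varepsilon,\lambda_1^\varepsilon,\dots,\lambda_m^\varepsilon)=-\frac{\Phi(f_\varepsilon)-s_\varepsilon}{\Pi_\varepsilon(f_\varepsilon,s_\varepsilon)}.$$
Varying $s$ shows that $-(\nu^\varepsilon,\lambda^\varepsilon_1,\dots,\lambda^\varepsilon_m)$ is an $\varepsilon$-normal to $S$ at $s_\varepsilon$.

Let $y_\varepsilon,K_\varepsilon,h_\varepsilon,p^\varepsilon,v^\varepsilon,\mathcal H^\varepsilon$ be formed with $f_\varepsilon$ and $(\nu^\varepsilon,\lambda^\varepsilon)$. Varying $f$ as in Lemma 1 gives
$$\iint_\Omega[\mathcal H^\varepsilon(u)-\mathcal H^\varepsilon(f_\varepsilon)]\le\varepsilon|\Omega|\qquad(u\in U_{\rm ad}).$$
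Replacing $u$ by $f_\varepsilon$ where the integrand is negative, we obtain
$$\iint_\Omega[\mathcal H^\varepsilon(u)-\mathcal H^\varepsilon(f_\varepsilon)]^+\le\varepsilon|\Omega|\qquad(u\in U_{\rm ad}). \tag{18}$$

*Step 2: passage to the limit.* Along a sequence $\varepsilon\to0$ we have $\lambda^\varepsilon\to\lambda$ and $\nu^\varepsilon\rightharpoonup\nu$, and (16) holds. Let $K,h,p,v,\mathcal H$ be formed with $f^\circ$ and $(\nu,\lambda)$. Since $f_\varepsilon\to f^\circ$ in $U_{\rm ad}$, we have $y_\varepsilon\to y^\circ$ in $C([0,T];X)$. By (A3) and (A5), $h_\varepsilon\to h$ and $K_\varepsilon z\to Kz$ in $L^2(0,T;X)$, for each $z$ in that space.

By (6), the functions $q^\varepsilon=e^{-t\mathcal A}p^\varepsilon$ are bounded in $H^1(0,T;X)$. The convergences above allow us to pass to weak limits in (6). By uniqueness, $q^\varepsilon\rightharpoonup e^{-t\mathcal A}p$ in $H^1(0,T;X)$. In particular, $v^\varepsilon\rightharpoonup v$ in $L^2(\Omega)$.

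For fixed $u\in U_{\rm ad}$,
$$F(Dy_\varepsilon,u)-F(Dy_\varepsilon,f_\varepsilon)\to\delta F:=F(Dy^\circ,u)-F(Dy^\circ,f^\circ)\quad\text{in }L^2(\Omega). \tag{19}$$
The corresponding differences of the $\mathcal G_i$ converge in $L^1(\Omega)$. Hence $\iint[\mathcal H(u)-\mathcal H(f^\circ)]\le0$ for every $u\in U_{\rm ad}$. Splicing controls again gives $\mathcal H(u)\le\mathcal H(f^\circ)$ almost everywhere. By (A2) there are countably many admissible controls whose values are dense in $U(x,t)$ almost everywhere, and (17) follows.

*Step 3: nontriviality.* Suppose that $(\nu,\lambda)=0$. Then $q^\varepsilon\rightharpoonup0$ in $H^1(0,T;X)$, $h_\varepsilon\to0$ in $L^2(0,T;X)$, and $\|p^\varepsilon(T)\|\to1$.

There is $u\in U_{\rm ad}$ for which $Q=\{\delta F\ne0\}$ has positive measure. Otherwise $y^\circ$ would solve (4) for every control, contrary to (A4). For this $u$, (18) and (19) give $\iint(v^\varepsilon\delta F)^+\to0$, while weak convergence gives $\iint v^\varepsilon\delta F\to0$. Therefore
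$$\iint_\Omega|v^\varepsilon\,\delta F|\to0,$$
and $v^\varepsilon\to0$ in measure on $Q$. By Lemma 4, $\|p^\varepsilon(t_0)\|\to0$ along a subsequence, for some $t_0$. Gronwall's inequality for (6) now yields
$$\|p^\varepsilon(T)\|\le C\bigl(\|p^\varepsilon(t_0)\|+\|h_\varepsilon\|_{L^2(0,T;X)}\bigr)\to0,$$
a contradiction. ∎

**Theorem 8.** *Assume (A1)–(A5) and the following.*

*(a) $F$ is given by (3), and $U=U_1\times\dots\times U_N$ with uniformly bounded closed sets $U_k(x,t)\subset\mathbb R$.*

*(b) Each $g_i$ is convex, and $\mathcal G_i=\mathcal G_i^1(x,t,\eta)+\mathcal G_i^2(x,t,u)$ with $\mathcal G_i^1$ convex in $\eta$.*

*(c) $S=S_0\times\prod_{i=1}^m(-\infty,c_i]$, where $S_0\subset X$ is closed and convex. If $m\ge1$, some feasible control satisfies $\mathcal J_i<c_i$ for all $i\ge1$.*

*Then a feasible control $f^\circ$ is optimal if and only if it satisfies the maximum principle. If it does so with $\lambda_0=0$, it is the only feasible control.*

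*Proof.* Necessity is Theorem 7. Conversely, let $(\nu,\lambda)\neq0$ satisfy (16) and (17), and let $f$ be feasible. By (16),
$$\lambda_i\le0,\qquad\lambda_i(\mathcal J_i(f^\circ)-c_i)=0\quad(i\ge1),\qquad\langle\nu,y_f(T)-y^\circ(T)\rangle\ge0.$$
By (a), $z=y_f-y^\circ$ solves (7), linearized at $f^\circ$, with $u=f$. Convexity, the signs of the $\lambda_i$ and (8) give
$$\mathcal L(f)-\mathcal L(f^\circ)\le\iint_\Omega[\mathcal H(f)-\mathcal H(f^\circ)].$$
Consequently,
$$\lambda_0\bigl(\mathcal J_0(f)-\mathcal J_0(f^\circ)\bigr)+\sum_{i=1}^m\lambda_i\bigl(\mathcal J_i(f)-c_i\bigr)\le\iint_\Omega[\mathcal H(f)-\mathcal H(f^\circ)]\le0. \tag{20}$$
Each term of the sum is nonnegative. If $\lambda_0<0$, it follows that $\mathcal J_0(f)\ge\mathcal J_0(f^\circ)$.

Let $\lambda_0=0$. Inserting the control from (c) into (20) shows that $\lambda=0$. Thus $\nu\ne0$, and $v\ne0$ almost everywhere by Lemma 5. For any feasible $f$, (20) becomes
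$$\sum_k\iint_\Omega v\,(f_k-f_k^\circ)=0.$$
Since $U$ is a product, (17) gives $v(f_k-f_k^\circ)\le0$ almost everywhere for each $k$. Hence $f=f^\circ$. ∎

The sets $U_k$ and the functions $\mathcal G_i^2$ need not be convex, and $S_0$ may be a single point.

## 5. Sharpness of the Assumptions

Let $B=-\mu^{-1}\partial_x^2$ with Dirichlet conditions. Denote its eigenvalues by $b_n$ and its $H$-orthonormal eigenfunctions by $\psi_n$. For $\gamma>0$, $r\in\{1,2\}$ and $s\ge0$ consider
$$w_{tt}+B^rw+\gamma B^sw_t=f/\mu,\qquad w(\cdot,0)=w_t(\cdot,0)=0,\qquad|f|\le1. \tag{21}$$
The homogeneous equation defines a contraction semigroup on $X=D(B^{r/2})\times H$. For $r=2$ and $s=0$, (21) is the hinged beam (1) with $a=1/\mu$ and $F=f-\gamma\mu w_t$. For $r=2$, the values $s=1$ and $s=2$ give structural and Kelvin–Voigt damping.

Let $\mathcal V$ be the space of all $v\in L^1(\Omega)$ whose coefficients $v_n(t)=\int_0^\ell\mu v\psi_n\,dx$ satisfy
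$$v_n''-\gamma b_n^sv_n'+b_n^rv_n=0. \tag{22}$$
This closed subspace of $L^1(\Omega)$ consists of all integrable solutions of the adjoint equation, with no condition at $t=T$.

**Theorem 9.** *Fix $T,\gamma>0$ and consider one of the following cases.*

*(i) The string: $\mu=1$, $\ell=\pi$, $r=1$, $s=0$.*

*(ii) Damping of positive order: $\mu=1$, $\ell=\pi$, $r\in\{1,2\}$, $s>0$.*

*(iii) The beam $r=2$, $s=0$, with a suitable $\ell$ and a suitable positive $\mu\in C^1[0,\ell]$ satisfying $|\mu'(x)-\mu'(x')|\le C\chi(|x-x'|)$. Here $\chi$ is any prescribed increasing concave modulus of continuity with $\chi(h)/h\to\infty$ as $h\to0$.*

*Then there is $y^*\ne0$ in $X$ such that the problem*
$$\text{minimize }-\langle y_f(T),y^*\rangle\quad\text{subject to (21) and }y_f(T)\in\mathbb Ry^*$$
*has an optimal control $f^\circ$ with the following property. The only $v\in\mathcal V$ with $vf^\circ=\max_{|u|\le1}vu$ almost everywhere is $v=0$. In particular, $f^\circ$ does not satisfy the maximum principle.*

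*Proof.* *Step 1: reduction.* Suppose that $\mathcal V$ contains a sequence that tends to zero in measure and whose $L^1$ norms are bounded below by a positive constant. After normalization, this sequence has no weakly convergent subsequence, by the Dunford–Pettis and Vitali theorems. So $\mathcal V$ is not reflexive.

By James' theorem [14], a nonreflexive Banach space carries a functional of norm one that does not attain its norm. By the Hahn–Banach theorem, such a functional on $\mathcal V$ has the form $v\mapsto\iint vf^\circ$ with $\|f^\circ\|_\infty=1$. Thus $vf^\circ=|v|$ almost everywhere is possible in $\mathcal V$ only for $v=0$. Put $y^*=y_{f^\circ}(T)$.

Finite sums $\sum v_n(t)\psi_n$ are dense in $\mathcal V$. Indeed, the Dirichlet heat semigroup $e^{-\varepsilon B}$ is a strongly continuous contraction semigroup on $L^1(\mu\,dx)$, so $e^{-\varepsilon B}v\to v$ in $L^1(\Omega)$. The series $e^{-\varepsilon B}v=\sum e^{-\varepsilon b_n}v_n\psi_n$ converges in $L^1(\Omega)$, because $b_n\ge cn^2$ and $\|\psi_n\|_\infty$ grows at most polynomially.

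For a finite sum $v\in\mathcal V$, integration by parts expresses $\iint vf$ as a linear function of $y_f(T)$. Hence $y^*\ne0$. Moreover, if $|f|\le1$ and $y_f(T)=\theta y^*$, then $\iint vf=\theta\iint vf^\circ$ for all $v\in\mathcal V$. Comparing norms gives $|\theta|\le1$, so $f^\circ$ is optimal.

A multiplier would have $\nu\perp y^*$ and $p(T)=\nu-\lambda_0y^*$, and its adjoint variable would lie in $\mathcal V$. The maximum condition forces $v=0$. Then $p=0$, as one sees mode by mode, and so $\nu=0$ and $\lambda_0=0$. It remains to construct the sequence in each case.

*Step 2: case (ii).* The characteristic equation of (22) has a root $\tau_n$ with $\operatorname{Re}\tau_n\ge\gamma n^{2s}/2\to\infty$. The functions $(\operatorname{Re}\tau_n)e^{\tau_n(t-T)}\sin nx$ tend to zero for $t<T$, and their $L^1$ norms tend to $2$. For each $n$, take the real or the imaginary part, whichever has the larger norm.

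*Step 3: progressions of frequencies.* Let $s=0$. For $q\in C[0,\pi]$ define
$$\rho(\xi)=\exp\Bigl(2\int_0^\xi q\Bigr),\qquad x(\xi)=\int_0^\xi\frac1\rho,\qquad\ell=x(\pi),\qquad\mu(x(\xi))=\rho(\xi)^2 .$$
The eigenvalue problem for $B$ becomes $-(\rho\psi_\xi)_\xi=b\rho\psi$ on $(0,\pi)$. Choose the sign of $\psi_n$ so that its slope at $0$ is positive. Put $u_n=\rho^{1/2}\psi_n$ and $\varpi_n=(b_n^r-\gamma^2/4)^{1/2}$.

Say that $q$ has property $(P_M)$ if there are $n>M$ and real numbers $\alpha,\tau$ such that, for all $|j|\le M$, we have $b_{n+j}^r>\gamma^2/4$ and
$$|\varpi_{n+j}-\alpha-\tau j|<M^{-2},\qquad\bigl\|u_{n+j}-\sqrt{2/\pi}\,\sin(n+j)\xi\bigr\|_\infty<M^{-2}. \tag{23}$$
Suppose that $(P_M)$ holds for every $M$. Then
$$v^M=e^{\gamma t/2}\sum_{|j|\le M}\Bigl(1-\frac{|j|}{M+1}\Bigr)\cos(\varpi_{n+j}t)\,\psi_{n+j}$$
belongs to $\mathcal V$. By (23) and the addition formula,
$$|v^M|\le C\bigl(\mathcal K_M(\xi+\tau t)+\mathcal K_M(\xi-\tau t)+M^{-1}\bigr),$$
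where $\mathcal K_M$ is the Fejér kernel. Since $\mathcal K_M\to0$ in measure on the circle, $v^M\to0$ in measure on $\Omega$, whatever the values of $\tau$.

The $n$th coefficient of $v^M$ is $e^{\gamma t/2}\cos\varpi_nt$, and $\psi_n$ is bounded uniformly in $M$ by (23). Hence
$$\|v^M\|_{L^1}\ge c\int_0^T|\cos\varpi_nt|\,dt\ge c'>0 .$$
In case (i) we have $q=0$ and $\varpi_n=n+o(1)$, so every $(P_M)$ holds.

*Step 4: case (iii).* Let $\mathcal Q$ be the closure of $C^\infty[0,\pi]$ in the norm
$$\|q\|_\infty+\sup_{\xi\ne\xi'}\frac{|q(\xi)-q(\xi')|}{\chi(|\xi-\xi'|)} .$$
Each $b_n$ depends continuously on $q\in C[0,\pi]$ by the min–max principle. So does each $u_n\in C[0,\pi]$, by continuous dependence for the differential equation. Thus $(P_M)$ defines an open subset of $\mathcal Q$. We show that this subset is dense.

For smooth $q$, the $u_n$ are the normalized Dirichlet eigenfunctions of $-\partial_\xi^2+W$ with $W=q'+q^2$. By [15, Chapter 2, Theorem 4], uniformly for $W$ in bounded subsets of $L^2(0,\pi)$,
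$$b_n=n^2+\frac1\pi\int_0^\pi W(1-\cos2n\xi)\,d\xi+O(1/n),\qquad u_n=\sqrt{2/\pi}\,\sin n\xi+O(1/n). \tag{24}$$
Fix a smooth $q$ and an integer $M$. For large $n$ replace $q$ by $q+\delta_n$, where
$$\delta_n=\frac1n\sum_{|j|\le M}j^2\sin2(n+j)\xi .$$
Since $\|\delta_n\|_\infty=O(1/n)$, $\|\delta_n'\|_\infty=O(1)$ and $h/\chi(h)\to0$, we have $\delta_n\to0$ in $\mathcal Q$. The new potential is
$$W+\sum_{|j|\le M}2j^2\cos2(n+j)\xi+O(1/n),$$
which is bounded uniformly in $n$. Let $\overline W$ be the mean of $W$. By (24) and the Riemann–Lebesgue lemma, the new eigenvalues satisfy
$$b_{n+j}=(n+j)^2+\overline W-j^2+o(1)=n^2+\overline W+2nj+o(1)\qquad(|j|\le M).$$
As $r=2$, we have $\varpi_{n+j}=b_{n+j}+o(1)$. Hence $q+\delta_n$ has property $(P_M)$ for large $n$, with $\alpha=n^2+\overline W$ and $\tau=2n$. This proves density.

By Baire's theorem, some $q\in\mathcal Q$ has $(P_M)$ for all $M$. Finally, $d\mu/dx=4q\rho^3$ has modulus of continuity at most $C\chi$. ∎

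In case (iii), all hypotheses of Theorem 7 hold except the bounded variation of $\mu'$ and $a'$. Choosing $\chi(h)=h\log(1/h)$ near zero gives coefficients that lie in every $C^{1,\alpha}$ with $\alpha<1$. Theorem 9 excludes integrable adjoint variables; it makes no claim about more singular ones.

## 6. Conclusion

Under (A1)–(A5), the maximum principle for a damped beam holds with any closed terminal constraint. The finitely many constraints of [1, 2] can thus be replaced by general ones without the qualifications used in [3–7]. Under the linearity, convexity and strict feasibility assumptions of Theorem 8, the principle is equivalent to optimality whether or not $\lambda_0$ vanishes.

Among the constant coefficient equations (21), the principle holds for all closed targets exactly when $r=2$ and $s=0$, that is, for the beam with viscous damping. For nonuniform beams, Lipschitz continuity of $\mu'$ and $a'$ is enough, and no weaker concave modulus of continuity is.
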